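# A Short Proof That the Gaussian Rate-Distortion-Perception Bounds Are Not Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Li, Chen, Yu, and Zhang proved that the known lower and upper bounds on the quadratic Gaussian distortion-rate-perception function with limited common randomness are both loose when the perception constraint is removed. This paper gives a short and elementary proof of their theorem. For the lower bound, a single estimate on a characteristic function replaces the weak convergence argument. For the upper bound, a direct calculation with a two-level quantizer replaces the asymptotic theory of low-resolution quantization. With a little more work, the same arguments give an explicit improvement of the lower bound and show that the upper bound is loose at every positive rate.

**Index Terms.** Characteristic function, common randomness, Gaussian source, rate-distortion-perception coding, scalar quantization.

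## I. Introduction

Rate-distortion-perception theory [1], [2] studies lossy compression in which the distribution of the reconstruction must stay close to that of the source. When the reconstruction is required to be i.i.d., results on output-constrained source coding [3], [4] give a single-letter expression for the optimal distortion at any rate of common randomness [5]. This expression has not been evaluated in general, even for a Gaussian source under squared error. Lower and upper bounds for that case appear in [5]. The main theorem of Xie, Li, Chen, Yu, and Zhang [6, Theorem 11] states that, without the perception constraint, neither bound is tight. In particular, Gaussian reconstructions can be suboptimal.

The proof in [6] is the only one known to us. For the lower bound, it takes a minimizing sequence, establishes tightness, and extracts a weak limit by Prokhorov's theorem. It then identifies the limit law and reaches a contradiction, using the lower semicontinuity of mutual information twice. This gives no estimate of the gap. For the upper bound, it passes to entropy-constrained scalar quantization and invokes the low-rate expansion of Marco and Neuhoff [7].

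We prove the full theorem without these ingredients. Beyond basic properties of entropy, we use only Pinsker's and Jensen's inequalities. The proof occupies Appendix A. The other appendices contain extensions, on which it does not depend.

Several of the ideas have earlier sources. Splitting the distortion at the conditional mean and comparing the residual with a Gaussian variable is the first step in [6, Appendix I]. The closest precedent for our next step is the work of Calmon, Polyanskiy, and Wu [8]. They use deconvolution of characteristic functions to show that approaching the capacity of an additive noise channel requires unbounded mutual information between the message and the channel input. Their argument passes through the Kolmogorov-Smirnov distance, which we do not need. Bounding concentration by an average of the modulus of a characteristic function goes back to Esseen [9], and our exponential test function is the usual one in dual bounds on rate-distortion functions [10]. Quantizers with a cell far out in the tail are studied in [7] and [6, Section V].

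Section II fixes the problem and states the two inequalities we use. Section III presents the theorem, Section IV strengthens it, and Section V concludes.

We write $H(\cdot)$ for entropy, $I(\cdot;\cdot)$ for mutual information, $\phi_{KL}(\cdot\|\cdot)$ for Kullback-Leibler divergence, and $W_2^2(\cdot,\cdot)$ for squared Wasserstein-2 distance. The law of $X$ is $p_X$, the indicator of an event $A$ is $1_A$, and $a\wedge b:=\min\{a,b\}$. Logarithms are natural.

## II. Problem Formulation and Known Results

Let $p_X=\mathcal N(\mu_X,\sigma_X^2)$ with $\sigma_X>0$. Given a compression rate $R$ and a common randomness rate $R_c$, call $(X,U,\hat X)$ *admissible* if $X\leftrightarrow U\leftrightarrow\hat X$ is a Markov chain and

$$I(X;U)\le R,\qquad I(\hat X;U)\le R+R_c.$$

For a perception measure $\phi$, the distortion-rate-perception function is

$$D(R,R_c,P|\phi):=\inf\big\{\mathbb E[(X-\hat X)^2]:(X,U,\hat X)\text{ admissible},\ \phi(p_X,p_{\hat X})\le P\big\}.$$

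Its operational meaning is established in [5, Theorem 1]. As in [6], we work with this single-letter form. At $P=\infty$ the measure $\phi$ plays no role, and we write $D(R,R_c,\infty)$.

The bounds collected in [6, Theorems 2, 3, and 6] concern the measures $\phi_{KL}(p_{\hat X}\|p_X)$ and $W_2^2(p_X,p_{\hat X})$. At $P=\infty$ they reduce to

$$\underline D(R,R_c,\infty):=\sigma_X^2e^{-2R},$$

$$\overline D(R,R_c,\infty):=\sigma_X^2\big(1-(1-e^{-2R})(1-e^{-2(R+R_c)})\big).$$

We use two textbook inequalities for probability measures $p$ and $q$ (see [11]). Pinsker's inequality gives, for measurable complex $g$ with $|g|\le1$,

$$|\mathbb E_p[g]-\mathbb E_q[g]|\le\sqrt{2\phi_{KL}(p\|q)}.\tag{1}$$

For real $p$-integrable $g$,

$$\exp\big(\mathbb E_p[g]-\phi_{KL}(p\|q)\big)\le\mathbb E_q[e^g].\tag{2}$$

This is the easy half of the Donsker-Varadhan formula. When the divergence is finite, it follows by applying Jensen's inequality to the left side of $\mathbb E_p[\exp(g-\log\frac{dp}{dq})]\le\mathbb E_q[e^g]$.

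## III. Nontightness of the Two Bounds

**Theorem 1** ([6, Theorem 11]). For $R\in(0,\infty)$ and $R_c\in[0,\infty)$,

$$D(R,R_c,\infty)>\underline D(R,R_c,\infty).\tag{3}$$

Moreover, for each $R_c\in[0,\infty)$ there is a $\chi(R_c)>0$ such that, for all $R\in(0,\chi(R_c))$,

$$D(R,R_c,\infty)<\overline D(R,R_c,\infty).\tag{4}$$

*Proof:* Given in Appendix A. ∎

Inequality (3) comes from two conflicting requirements on the characteristic function of $Y=\mathbb E[X|U]$. Suppose the distortion is close to $\sigma_X^2e^{-2R}$. The first rate constraint then makes $X$ close in law to $Y$ plus independent Gaussian noise, so the characteristic function is small over a wide band of frequencies. But $\hat X$ must also reproduce $Y$ very accurately from only $R+R_c$ nats, so the characteristic function cannot be small on average over that band.

Inequality (4) comes from a rare event. For a standard Gaussian source and large $\theta$, reporting that $X$ lies near $\theta$ costs about $\theta^2/2$ nats per occurrence and saves about $\theta^2$ in squared error. This is two units of distortion per nat. Near $R=0$, the upper bound saves only $2(1-e^{-2R_c})$ units per nat.

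## IV. An Explicit Gap and an Extension to All Rates

It is remarked in [6, Section V] that no explicit improvement of $\underline D(R,R_c,\infty)$ was available, even for $R_c=0$. One follows by fixing the free parameter in our proof of (3).

**Theorem 2.** For $R\in(0,\infty)$ and $R_c\in[0,\infty)$,

$$D(R,R_c,\infty)\ge\sigma_X^2e^{-2R}\big(1+\beta^{1/s}\big),$$

where

$$\beta:=\frac{e^{-2(R+R_c)}}{16},\qquad s:=\frac{(1-e^{-2R})e^{-2R_c}}{16}.$$

*Proof:* Given in Appendix B. ∎

The improvement is numerically very small, and the constants have not been optimized.

The rare event behind (4) can also be added to the Gaussian test channels that attain the upper bound. Doing so removes the restriction to low rates.

**Theorem 3.** Inequality (4) holds for all $R\in(0,\infty)$ and $R_c\in[0,\infty)$. That is, one may take $\chi(R_c)=\infty$.

*Proof:* Given in Appendix C. ∎

As in [6], these conclusions extend to weak perception constraints.

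**Corollary 1.** Let $R\in(0,\infty)$ and $R_c\in[0,\infty)$, and let $\phi$ be either of the two perception measures above. Then

$$\lim_{P\to\infty}D(R,R_c,P|\phi)=D(R,R_c,\infty).$$

Consequently, all the bounds on $D(R,R_c,P|\phi)$ in [6, Theorems 2, 3, and 6] are strict for sufficiently large $P$.

*Proof:* Given in Appendix D. ∎

## V. Conclusion

The nontightness theorem of [6] follows from one characteristic function estimate and one two-level quantizer. The first also quantifies the gap to the lower bound. The second also shows that, with finite common randomness and a sufficiently weak perception constraint, the upper bound is loose at every positive rate. The exact value of $D(R,R_c,\infty)$ remains undetermined.

## Appendix A: Proof of Theorem 1

An affine change of $X$ and $\hat X$ preserves admissibility and rescales the distortion. We therefore take $p_X=\mathcal N(0,1)$ in all the appendices, and put $C:=R+R_c$.

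### Proof of (3)

Let $d:=e^{-2R}\in(0,1)$. Take any admissible triple with finite distortion, and write that distortion as $d(1+\eta)$. We must bound $\eta$ below by a positive constant depending only on $R$ and $R_c$.

Let $Y:=\mathbb E[X|U]$ and $f(t):=\mathbb E[e^{itY}]$. The Markov property gives $Y=\mathbb E[X|U,\hat X]$, so

$$d(1+\eta)=\mathbb E[(X-Y)^2]+\mathbb E[(Y-\hat X)^2].$$

Let $Z\sim\mathcal N(0,d)$ be independent of $U$, and let $\gamma_v$ denote the density of $\mathcal N(0,v)$. Then

$$
\begin{aligned}
K:=\phi_{KL}(p_{U,X}\|p_{U,Y+Z})&=I(X;U)+\mathbb E\left[\log\frac{\gamma_1(X)}{\gamma_d(X-Y)}\right]\\
&=I(X;U)-R-\frac12+\frac{\mathbb E[(X-Y)^2]}{2d}.
\end{aligned}
$$

Since $I(X;U)\le R$, these two identities give

$$2K+\frac{\mathbb E[(Y-\hat X)^2]}{d}\le\eta.\tag{5}$$

Both terms on the left are nonnegative, so each is at most $\eta$.

Apply (1) to the two laws defining $K$, with $g(u,x)=e^{itx}$. This gives $|e^{-t^2/2}-e^{-dt^2/2}f(t)|\le\sqrt\eta$. Since also $|f|\le1$,

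$$|f(t)|\le e^{-(1-d)t^2/2}+\big(1\wedge\sqrt\eta\,e^{dt^2/2}\big).\tag{6}$$

Next fix $\lambda>0$. Let $T\sim\mathcal N(0,\lambda)$ and $\hat X'\sim p_{\hat X}$, with $T$, $\hat X'$, and $U$ independent. Apply (2) with $p=p_{U,\hat X}$, $q=p_U\times p_{\hat X}$, and $g=-\lambda(Y-\hat X)^2/2$. The divergence is $I(\hat X;U)\le C$, so (5) gives

$$e^{-C-\lambda d\eta/2}\le\mathbb E\big[e^{-\lambda(Y-\hat X')^2/2}\big]=\mathbb E\big[e^{iT(Y-\hat X')}\big]\le\mathbb E[|f(T)|].$$

Inserting (6), we obtain

$$e^{-C-\lambda d\eta/2}\le\frac1{\sqrt{1+\lambda(1-d)}}+\mathbb E\big[1\wedge\sqrt\eta\,e^{dT^2/2}\big].\tag{7}$$

This inequality involves the triple only through the number $\eta\ge0$. Choose $\lambda$ so large that the first term on the right is less than $e^{-C}$. As $\eta\to0$, the left side tends to $e^{-C}$, and the last term tends to $0$ by bounded convergence. Hence (7) fails on an interval $[0,\eta_0)$, where $\eta_0>0$ depends only on $R$ and $R_c$. Therefore $D(R,R_c,\infty)\ge d(1+\eta_0)>d$.

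### Proof of (4)

For $\theta>1$, let $A:=\{\theta<X<\theta+1\}$ and $w:=\mathbb P(A)$. Then $\gamma_1(\theta+1)\le w\le\gamma_1(\theta)$. Since $1+\frac12\log2\pi<2$,

$$H(1_A)\le w\log\frac ew\le w\,\frac{(\theta+1)^2+4}{2}=:k(\theta).\tag{8}$$

The function $k$ is positive and continuous, and it tends to $0$ as $\theta\to\infty$.

By (8), the choice $U=\hat X=\theta1_A$ is admissible at rate $R=k(\theta)$. At this rate,

$$1-D(R,R_c,\infty)\ge\mathbb E[\theta(2X-\theta)1_A]\ge w\theta^2=2R\,\frac{\theta^2}{(\theta+1)^2+4},$$

whereas

$$1-\overline D(R,R_c,\infty)\le2R\big(1-e^{-2(R+R_c)}\big).$$

As $\theta\to\infty$, the factors multiplying $2R$ tend to $1$ and to $1-e^{-2R_c}<1$, respectively. So there is a $\theta_0=\theta_0(R_c)>1$ such that (4) holds at $R=k(\theta)$ for all $\theta\ge\theta_0$. By the intermediate value theorem, these rates cover $(0,k(\theta_0))$. Take $\chi(R_c):=k(\theta_0)$. ∎

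## Appendix B: Proof of Theorem 2

Set $\lambda=1/(2ds)$ in (7). We have $e^{-C}=4\sqrt\beta$ and $\lambda(1-d)=1/(2\beta)$. Also $\mathbb E[e^{sdT^2/2}]=\sqrt2$, and $1\wedge z\le z^s$ for $z\ge0$ because $0<s<1$. Thus (7) implies

$$4\sqrt\beta\,e^{-\eta/(4s)}\le\sqrt{2\beta}+\sqrt{2\eta^s}.$$

Suppose $\eta\le\beta^{1/s}$. The right side is then at most $2\sqrt2\sqrt\beta$. Since $\beta<1/e$, we also have $\eta\le e^{-1/s}\le s$, so the left side is at least $4e^{-1/4}\sqrt\beta\ge3\sqrt\beta$. This is a contradiction. Hence $\eta>\beta^{1/s}$ for every admissible triple. ∎

## Appendix C: Proof of Theorem 3

For $r,c>0$, put $a:=1-e^{-2r}$, $b:=1-e^{-2c}$, and $\Delta:=1-ab$. With $X,N_1,N_2$ independent and standard Gaussian, define

$$U_G:=\sqrt a\,X+\sqrt{1-a}\,N_1,\qquad\hat X_G:=\sqrt{ab}\,\big(\sqrt b\,U_G+\sqrt{1-b}\,N_2\big).$$

Direct Gaussian calculations give

$$
\begin{aligned}
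\phi_{KL}\big(p_{U_G|X}(\cdot|X)\,\|\,p_{U_G}\big)&=r+\tfrac a2(X^2-1),\\
\mathbb E\big[\phi_{KL}\big(p_{\hat X_G|U_G}(\cdot|U_G)\,\|\,p_{\hat X_G}\big)\,\big|\,X\big]&=c+\tfrac{ab}2(X^2-1),\\
\mathbb E[(X-\hat X_G)^2\,|\,X]&=\Delta+\Delta^2(X^2-1).
\end{aligned}\tag{9}
$$

Take $A$, $w$, and $k=k(\theta)$ as in (8), and set

$$m:=\tfrac12\mathbb E[(X^2-1)1_A]=-\tfrac12\mathbb E[(X^2-1)1_{A^c}].$$

We have $0<w(\theta^2-1)/2\le m\le k$. Hence $m=k+o(k)$ and $w=o(k)$ as $\theta\to\infty$.

Let $(U,\hat X):=(\theta,\theta)$ on $A$, and $(U,\hat X):=(U_G,\hat X_G)$ on $A^c$. Almost surely $A=\{U=\theta\}$, so $\hat X$ is a function of $(U,N_2)$ and the Markov condition holds.

For any law $q$, we have $I(X;U)\le\mathbb E[\phi_{KL}(p_{U|X}(\cdot|X)\|q)]$. Choose $q=w\delta_\theta+(1-w)p_{U_G}$, where $\delta_\theta$ is the point mass at $\theta$. On $A$, the divergence equals $-\log w$. On $A^c$, it equals $-\log(1-w)$ plus the first line of (9). The two logarithmic terms average to $H(1_A)\le k$. The same argument with $q=w\delta_\theta+(1-w)p_{\hat X_G}$ bounds $I(\hat X;U)$. Finally, $(X-\hat X)^2\le1$ on $A$. Together these give

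$$
\begin{aligned}
I(X;U)&\le r+k-am,\\
I(\hat X;U)&\le c+k-abm,\\
\mathbb E[(X-\hat X)^2]&\le\Delta-2\Delta^2m+w.
\end{aligned}\tag{10}
$$

Let $\theta$ be so large that $k<R$. By the intermediate value theorem, we can choose $r\in[R-k,R]$ with $r+k-am=R$, and then $c\in[C-k,C]$ with $c+k-abm=C$. The triple is now admissible.

As $\theta\to\infty$, the numbers $a,b,\Delta$ tend to

$$a_0:=1-e^{-2R},\qquad b_0:=1-e^{-2C},\qquad\Delta_0:=1-a_0b_0=\overline D(R,R_c,\infty).$$

It follows that $R-r=(1-a_0)k+o(k)$ and $C-c=\Delta_0k+o(k)$. Since $\partial\Delta/\partial r=-2(1-a)b$ and $\partial\Delta/\partial c=-2a(1-b)$, the last line of (10) becomes

$$
\begin{aligned}
\mathbb E[(X-\hat X)^2]&\le\Delta_0+2k\big[(1-a_0)^2b_0+a_0(1-b_0)\Delta_0-\Delta_0^2\big]+o(k)\\
&=\Delta_0-2k(1-a_0)(1-b_0)+o(k).
\end{aligned}
$$

The equality uses $\Delta_0-a_0(1-b_0)=1-a_0$ and $\Delta_0-(1-a_0)b_0=1-b_0$. Since $a_0,b_0<1$, the distortion is less than $\Delta_0$ for large $\theta$. ∎

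## Appendix D: Proof of Corollary 1

Clearly $D(R,R_c,P|\phi)\ge D(R,R_c,\infty)$. For the other direction, take an admissible triple with finite distortion. Replace $\hat X$ by $\hat X+\tau N$, where $\tau>0$ and $N$ is an independent standard Gaussian variable. The triple remains admissible by data processing, and its distortion increases by $\tau^2$.

The new reconstruction has a finite second moment, and its differential entropy is at least that of $\tau N$. Both perception measures are therefore finite, so the perception constraint holds for all large $P$. Since the triple and $\tau$ were arbitrary, the limit follows.

By their defining formulas, the bounds in [6, Theorems 2, 3, and 6] tend to $\underline D(R,R_c,\infty)$ or $\overline D(R,R_c,\infty)$ as $P\to\infty$. By Theorems 1 and 3, $D(R,R_c,\infty)$ lies strictly between these two values. Each bound is therefore strict for large $P$. ∎

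## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. Int. Conf. Mach. Learn.*, 2019, pp. 675–685.

[2] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580, 2026.

[3] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, pp. 4984–4998, 2015.

[4] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147, 2022.

[5] L. Xie, L. Li, J. Chen, and Z. Zhang, "Output-constrained lossy source coding with application to rate-distortion-perception theory," *IEEE Trans. Commun.*, vol. 73, no. 3, pp. 1801–1815, 2025.

[6] L. Xie, L. Li, J. Chen, L. Yu, and Z. Zhang, "Gaussian rate-distortion-perception coding and entropy-constrained scalar quantization," *IEEE Trans. Commun.*, vol. 74, pp. 3298–3312, 2026. Theorem and section numbers refer to arXiv:2409.02388.

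[7] D. Marco and D. L. Neuhoff, "Low-resolution scalar quantization for Gaussian sources and squared error," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1689–1697, 2006.

[8] F. P. Calmon, Y. Polyanskiy, and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, pp. 1879–1892, 2018.

[9] C. G. Esseen, "On the Kolmogorov-Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, pp. 210–216, 1966.

[10] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[11] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
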